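# A Strongly Exponential Lower Bound for Monotone Evaluation of Abstract Probabilistic Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that works with abstract plans trades the precision of its expected utility bounds against the cost of computing them. We determine the worst case of this tradeoff, at fixed precision and up to a constant in the exponent, for *propagation schemes*. These are acyclic networks of arbitrary nondecreasing two-argument operations, fixed before the utility function is known. They approximate affine-trees with polynomial overhead, even when subtrees are shared.

For every $\varepsilon\in(0,1)$ and infinitely many $N$, we construct an abstract plan on $N$ states with the following property. Every correct scheme of size at most $2^{cN}$, where $c>0$ depends only on $\varepsilon$, gives a vacuous upper bound for some event whose probability is at most $\varepsilon$. Size $2^{O(N)}$ always suffices for any fixed additive precision. A similar lower bound holds for worlds described by linear constraints.

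As a consequence, an explicit polynomial-time monotone function of $N$ bits requires monotone circuits, Boolean or real, of size $2^{\Omega(N)}$. The best published bound we know for an explicit function is $2^{\Omega(\sqrt N)}$.

## 1 INTRODUCTION

A decision-theoretic planner searches for a plan of maximal expected utility. Abstraction lets it examine many plans at once. An abstract plan leads to a set of probability distributions, and an upper bound on expected utility over this set may eliminate all of the plan's instances together. This is how the DRIPS planner works [1]. The method is useful only if the bounds are both cheap and reasonably tight.

Ha and Haddawy [2] gave this approach a general foundation. They represent sets of distributions by *affine-trees*, which extend belief functions and interval mass assignments, and they obtain utility bounds by passing values from the leaves to the root. Their three projection rules give up increasing amounts of precision in exchange for simpler trees. They leave the estimation of the loss due to abstraction as an open problem.

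One would like to know whether a better design could keep both the loss and the cost small. We might share subtrees, maintain several abstractions and keep the best bound at each stage, or replace probability intervals by other local models. These designs have one feature in common with affine-trees: each step turns upper bounds into upper bounds by a nondecreasing operation.

In this paper we show that this feature alone forces the worst possible tradeoff. We allow any acyclic network of nondecreasing two-argument operations. It may depend on the plan in any way, but it must serve all utility functions. For an explicit family of plans on $N$ states, every correct network of size at most $2^{cN}$ fails to separate some event of probability at most $\varepsilon$ from a certain event (Theorem 2). Here $c>0$ depends only on $\varepsilon$. The actions in these plans are unconditional and have a constant number of branches.

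In complexity theory such networks are called monotone real circuits [3, 4]. A bound of the form $2^{\Omega(N)}$ is called *strongly exponential*. Proving one for an explicit function is a long-standing problem even for circuits of AND and OR gates [5, Section 1.3]. Our argument solves it (Theorem 4).

Section 2 defines the model and proves the two lemmas on which the argument rests. Section 3 constructs the plan, and Section 4 proves the lower bound. Section 5 treats worlds described by linear constraints (Theorem 3), and Section 6 treats monotone circuits. Section 7 discusses earlier work and open questions.

**Terminology and Notation.** The state space $\Omega$ has $N$ elements, and its subsets are *events*. A *world* is a nonempty set of probability distributions on $\Omega$. A world *subsumes* each of its subsets. A *utility function* is a map $f:\Omega\to[0,1]$. We identify an event with its indicator utility and write $[m]=\{1,\dots,m\}$.

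We need only abstract actions of the form $\{\langle\Omega,[0,1],e_j\rangle : j\in[m]\}$, where each effect $e_j$ maps states to states. As in [2], an *instantiation* of this action chooses one probability vector $(\pi_j)$ and applies $e_j$ with probability $\pi_j$. An abstract plan is a sequence of abstract actions. Its *projected world* consists of the final distributions of all its instantiations.

## 2 PROPAGATION SCHEMES

### 2.1 BASIC DEFINITIONS

**Definition 1 (Propagation Schemes)** *A propagation scheme $\Phi$ is a finite acyclic network with a designated output node. On a utility function $f$, an input node has the value $f(s)$ for some state $s$. Every other node $v$ applies a function $\varphi_v:\mathbb R^2\to\mathbb R$, nondecreasing in both arguments, to the values of two earlier nodes. We write $\Phi_v(f)$ for the value at $v$ and $\Phi(f)$ for the output. The size of $\Phi$ is its number of nodes.*

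**Definition 2 (Correctness)** *A scheme is correct for a world $w$ if $\Phi(B)\ge P(B)$ for every event $B$ and every $P\in w$.*

The functions $\varphi_v$ need not be continuous, convex or computable.

**Example 1.** An *affine-star* has $k$ branches labeled by closed intervals $Q_i\subseteq[0,1]$ that admit a probability vector. If its children have upper expected utilities $a_1,\dots,a_k$, its own upper expected utility is

$$\max\Big\{\sum_i\pi_ia_i:\ \pi_i\in Q_i,\ \sum_i\pi_i=1\Big\}.$$

An affine-tree is a tree of such stars with states at the leaves. We call an acyclic network of stars and minimum nodes, with states at the leaves, an *affine-network*. It may share subtrees, and a minimum node keeps the best of several bounds. Its correctness is defined as for schemes.

**Example 2.** Exponential size is enough for any world $w$ and any fixed error $\beta\in(0,1)$. Given $P\in w$, round each $P(s)$ down to a multiple $L(s)$ of $\beta/N$. The star with intervals $[L(s),1]$ over the states contains $P$, and each of its members has expected utility within $\beta$ of that of $P$. There are at most $(3+3/\beta)^N$ vectors $L$. Joining their stars under a root with intervals $[0,1]$ gives a correct affine-tree with $2^{O(N)}$ branches and error at most $\beta$.

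### 2.2 LEMMAS

The first lemma shows that schemes cover stars with any number of branches.

**Lemma 1 (Star-Simulation Lemma)** *For every affine-network with $S\ge1$ branches and every $\beta\in(0,1)$, there is a scheme of size $O(S^2/\beta)$ whose output exceeds that of the network by an amount in $[0,\beta]$, on every utility function.*

*Proof:* For a star with $k$ branches and child values $a_i\in[0,1]$, put

$$D_\tau(a)=\tau+\sum_{i=1}^k\max_{\pi\in Q_i}\pi\,(a_i-\tau).$$

For every $\tau$, this is at least the value of the star. Equality holds at the cut-off $\tau\in[0,1]$ of the greedy solution, which gives upper endpoints to branches with $a_i>\tau$ and lower endpoints to those with $a_i<\tau$.

For fixed $\tau$, the function $D_\tau$ takes $O(k)$ nondecreasing binary operations. It is $k$-Lipschitz in $\tau$. Replace the star by the minimum of $1$ and of all $D_\tau$, with $\tau$ in a grid of spacing at most $\beta/S$ and size $O(S/\beta)$. This overestimates the star by at most $k\beta/S$. Stars and minima are nondecreasing and 1-Lipschitz in the maximum norm, so the errors add up to at most $\beta$. □

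The next two lemmas concern cubes $\{\pm1\}^M$ with the uniform measure $\mu$. Norms are $L^2(\mu)$ norms. A *term* $t$ is a subcube obtained by fixing some coordinates, and its *width* $|t|$ is the number of fixed coordinates.

Suppose $y\in\{\pm1\}^{n\times m}$ consists of $n$ blocks of $m$ bits. A *selector* $a\in[m]^n$ picks one bit from each block, giving $y_a=(y_{1,a_1},\dots,y_{n,a_n})$. The *marginal* of a function $F$ is

$$F^a(z)=\mathbb E\,[F(y)\mid y_a=z],\qquad z\in\{\pm1\}^n .$$

**Lemma 2 (Splitting Lemma)** *Let $m\ge4$ and $F:\{\pm1\}^{n\times m}\to[0,\infty)$. There are coefficients $c_t(a)\ge0$, indexed by the terms of $\{\pm1\}^n$, such that $F^a=\sum_tc_t(a)1_t$ for every $a$, and for uniformly random $a$,*

$$\mathbb E_a\sum_tc_t(a)\,(\sqrt m/2)^{|t|}\le2^n\|F\|.$$

*Proof:* We use induction on $n$, the case $n=0$ being trivial. Let $F_0$ be the average of $F$ over the first block, and let $F_j$ be the average of $y_{1,j}F$ over that block. These are functions of the remaining blocks. Bessel's inequality gives

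$$\|F_0\|^2+\sum_{j=1}^m\|F_j\|^2\le\|F\|^2 .$$

The average of $F$ over the first block, given $y_{1,j}=z_1$, is $F_0+z_1F_j$. It is nonnegative for both values of $z_1$, so $|F_j|\le F_0$. We split it as

$$F_0+z_1F_j=G_j+1[z_1=1]\,G_j^++1[z_1=-1]\,G_j^-,$$

where $G_j=F_0-|F_j|$ and $G_j^\pm=2\max(\pm F_j,0)$. All three functions are nonnegative, and

$$\|G_j\|\le\|F_0\|,\qquad \|G_j^+\|+\|G_j^-\|\le2\sqrt2\,\|F_j\|.$$

When $a_1=j$, apply the induction hypothesis to these three functions, and add the condition $z_1=\pm1$ to the terms coming from $G_j^\pm$. This represents $F^a$ exactly. Averaging over $j$ and using the Cauchy–Schwarz inequality twice, we bound the expected weighted sum by

$$2^{n-1}\Big(\|F_0\|+\frac{\sqrt{2m}}{m}\sum_{j=1}^m\|F_j\|\Big)\le2^{n-1}\Big(\|F_0\|+\sqrt2\Big(\sum_{j=1}^m\|F_j\|^2\Big)^{1/2}\Big)\le2^{n-1}\sqrt3\,\|F\|.\qquad\square$$

We call this representation the *splitting* of $F^a$, and we call $\sum_{|t|>d}c_t(a)$ its *mass above width $d$*. For $0\le F\le1$, the lemma gives

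$$\mathbb E_a[\text{mass above width }d]\le2^n\,(2/\sqrt m)^d. \tag{1}$$

Note that every term with a positive coefficient lies inside the support of $F^a$.

The next lemma is a form of the decision list compression theorem of Lovett, Wu and Zhang [6]. We include a short proof.

**Lemma 3 (Trimming Lemma)** *Let $Y\subseteq\{\pm1\}^M$, $h:Y\to\mathbb R$, $d\in[M]$ and $\kappa>0$. Call $y\in Y$ exposed if some term $t$ of width $d$ contains $y$ and satisfies*

$$\mu\{y'\in Y\cap t: h(y')\le h(y)\}\le\kappa .$$

*Then the exposed points have measure at most $4^d\sqrt\kappa$.*

*Proof:* For a term $t$ of width $d$, let $\tau(t)$ be the largest value $\tau$ of $h$ with $\mu\{y'\in Y\cap t:h(y')\le\tau\}\le\kappa$, or $-\infty$ if there is none. List these terms in nonincreasing order of $\tau(t)$. Let $E_t$ be the set of exposed points for which $t$ is the first term of the list containing them.

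An exposed point $y$ lies in some term with $\tau(t)\ge h(y)$, so its first term also has this property. Hence $\mu(E_t)\le\kappa$ for every $t$.

Choose a random partial assignment $\rho$ by fixing each coordinate, independently with probability $1/2$, to a uniform sign. Let $R_t$ be the event that $\rho$ fixes all $d$ coordinates of $t$ as $t$ does, and that $\rho$ extends to a point of $E_t$. These events are disjoint. Indeed, if $R_t$ holds, then every extension of $\rho$ lies in $t$, and so belongs to no $E_{t'}$ with $t'$ later in the list.

The first requirement of $R_t$ has probability $4^{-d}$. Condition on it, and view $E_t$ as a subset of the cube on the other coordinates, where its density is at least $\mu(E_t)$. For a set $J$ of these coordinates, let $\alpha_J$ be the density of the projection of $E_t$ to $J$. The second requirement has probability $\mathbb E_J\alpha_J$ for uniformly random $J$.

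A set lies in the product of its projections to $J$ and to the complement $\bar J$. Thus $\alpha_J\alpha_{\bar J}\ge\mu(E_t)$, and

$$\mathbb E_J\alpha_J=\mathbb E_J\,\frac{\alpha_J+\alpha_{\bar J}}2\ge\sqrt{\mu(E_t)}.$$

Disjointness now gives $\sum_t\sqrt{\mu(E_t)}\le4^d$. Since $\mu(E_t)\le\sqrt\kappa\sqrt{\mu(E_t)}$, the lemma follows. □

## 3 THE PLAN

### 3.1 A PARITY SYSTEM

Fix $\varepsilon\in(0,1)$ and a power of two $r\ge3/\varepsilon$. We use the lossless expanders of Capalbo, Reingold, Vadhan and Wigderson [7]. There are constants $k\ge2$ and $\gamma\in(0,1]$, depending only on $r$, with the following property. For every large power of two $n$, one can construct in polynomial time a bipartite graph with $rn$ left vertices of degree $k$ and $n$ right vertices, in which every left set $J$ with $|J|\le\gamma n$ has at least $3k|J|/4$ neighbors.

Let $T_l\subseteq[n]$ be the neighborhood of the left vertex $l$. For such a set $J$, at least $k|J|/2$ right vertices receive exactly one edge from $J$. Writing $\oplus$ for symmetric difference, we obtain

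$$\Big|\bigoplus_{l\in J}T_l\Big|\ge|J|\qquad\text{whenever }|J|\le\gamma n. \tag{2}$$

Consider the equations $\prod_{i\in T_l}z_i=b_l$ in the unknown $z\in\{\pm1\}^n$. Divide them into $n$ *groups* of $r$ equations. Let $I_g$ be the set of variables in group $g$, so that $|I_g|\le rk$. Let $\mathrm{val}(z)$ be the fraction of groups all of whose equations hold at $z$.

For random signs $b_l$ and fixed $z$, the probability that $\mathrm{val}(z)>\varepsilon$ is at most $2^n2^{-r\varepsilon n}\le2^{-2n}$. By a union bound we can fix the signs so that

$$\mathrm{val}(z)\le\varepsilon\qquad\text{for all }z. \tag{3}$$

The system nevertheless looks satisfiable on any $\delta n$ variables, where $\delta=\gamma/2$. The following construction is due to Grigoriev [8] and Schoenebeck [9].

**Lemma 4 (Local Consistency Lemma)** *There is a linear functional $\tilde{\mathbb E}$ on the real functions on $\{\pm1\}^n$ with two properties.*

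*(a) Let $|I|\le\delta n$. On functions of the variables in $I$, the functional is the average over a nonempty set of assignments to $I$, each of which satisfies all equations with $T_l\subseteq I$.*

*(b) $|\tilde{\mathbb E}[1_t]|\le1$ for every term $t$.*

*Proof:* Put $\chi_U(z)=\prod_{i\in U}z_i$. Call $U$ *derivable* if $U=\bigoplus_{l\in J}T_l$ for some $J$ with $|J|\le\delta n$. This $J$ is unique, by (2) applied to the symmetric difference of two candidates. Set $\tilde{\mathbb E}[\chi_U]=\prod_{l\in J}b_l$ for derivable $U$, and $\tilde{\mathbb E}[\chi_U]=0$ otherwise.

Suppose $U,U'\subseteq I$ are derived from $J,J'$. Then $|J\oplus J'|\le\gamma n$, so (2) gives $|J\oplus J'|\le|U\oplus U'|\le\delta n$. The derivable subsets of $I$ therefore form a group on which the signs are multiplicative. The assignments to $I$ that realize these signs form a nonempty coset, over which every other character of $I$ averages to zero. This proves (a).

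Part (b) holds because $1_t$ is an average of signed characters. □

We will use two consequences of (a). If $|t|\le\delta n$, then $\tilde{\mathbb E}[1_t]$ is either zero or at least $2^{-|t|}$. If $t'\subseteq t$ and $|t'|\le\delta n$, then $0\le\tilde{\mathbb E}[1_{t'}]\le\tilde{\mathbb E}[1_t]$.

### 3.2 STATES, ACTIONS AND EVENTS

Choose an integer $p$, then a number $\eta\in(0,\delta/2]$, and then an integer $q$, such that

$$(2/\sqrt p)^{\delta}\le2^{-7},\qquad(6p/\eta)^\eta\le2,\qquad(2/\sqrt q)^{\eta}\le2^{-24p}. \tag{4}$$

Put $m=pq$. These constants depend only on $\varepsilon$. From now on, $n$ is a sufficiently large power of two. In particular, $rk\le\delta n/2$.

A state consists of a group and one register for each of its variables:

$$\Omega=\{(g,\xi): g\in[n],\ \xi\in[m]^{I_g}\},\qquad n\le N\le m^{rk}n .$$

Initially $g$ is uniformly distributed and all registers hold $1$. The plan is $\Lambda_1,\dots,\Lambda_n$, where

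$$\Lambda_i=\{\langle\Omega,[0,1],e_{ij}\rangle: j\in[m]\}.$$

The effect $e_{ij}$ sets $\xi_i$ to $j$ if $i\in I_g$, and otherwise does nothing. The plan does not depend on the signs $b_l$, and it can be constructed in polynomial time.

A selector $a\in[m]^n$ describes the concrete plan that applies $e_{i,a_i}$ at step $i$. Its final distribution $P_a$ is uniform on the event

$$A_a=\{(g,a|_{I_g}): g\in[n]\}.$$

The projected world $w$ contains every $P_a$, and each member of $w$ is a mixture of them.

For $y\in\{\pm1\}^{n\times m}$, define the event

$$B_y=\{(g,\xi):\text{ the values }z_i=y_{i,\xi_i},\ i\in I_g,\text{ satisfy all equations of group }g\}.$$

Then $P_a(B_y)=\mathrm{val}(y_a)$. By (3),

$$P(B_y)\le\varepsilon\qquad\text{for all }P\in w\text{ and all }y. \tag{5}$$

## 4 SCHEMES ON THE PLAN

Each event $A_a$ is certain under some instantiation, while each event $B_y$ is unlikely under all of them. We now show that a small scheme cannot separate the two families.

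**Theorem 1 (The Comparison Theorem)** *For every scheme $\Phi$ of size at most $2^n$ on the state space of Section 3.2, there are $a$ and $y$ with $\Phi(A_a)\le\Phi(B_y)$.*

We choose $a$ in two stages. The first stage gives every node a description by narrow terms. These descriptions do not depend on the second stage, so the Splitting Lemma can be applied to them again. This lets us pass from a locally consistent term at a node to locally consistent terms at its children.

*Proof:* Identify $[m]$ with $[p]\times[q]$, and view $y$ as $\nu=pn$ blocks of $q$ bits. A selector $\sigma\in[q]^{\nu}$ reduces $y$ to $y_\sigma\in\{\pm1\}^{n\times p}$. A selector $x\in[p]^n$ reduces this string to $n$ bits. Together they define $a$ by $a_i=(x_i,\sigma_{i,x_i})$, and then $y_a=(y_\sigma)_x$.

Call a term of $\{\pm1\}^{n\times p}$ *narrow* if its width is at most $\eta n$. By (4), the number of narrow terms is at most

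$$\sum_{j\le\eta n}\binom{2pn}{j}\le(6p/\eta)^{\eta n}\le2^n.$$

Number the nodes $1,\dots,S$ so that children precede their parents. Write $h_v(y)=\Phi_v(B_y)$, and put $\kappa=2^{-10\nu}$.

**Step 1: Trimming.** Let $Y_0$ be the set of all $y$. For $v=1,\dots,S$, obtain $Y_v$ by deleting the exposed points of $Y_{v-1}$, where the Trimming Lemma is applied with the function $h_v$, width $\nu$ and threshold $\kappa$.

The total measure deleted is at most $2^n4^\nu2^{-5\nu}<2^{-\nu}$. Each set $\{y:y_\sigma=u\}$ is a term of width $\nu$, and has measure $2^{-\nu}$. It therefore meets every $Y_v$. Moreover, for every $y\in Y_v$ and every $\sigma$,

$$\mu\{y'\in Y_{v-1}:\ y'_\sigma=y_\sigma,\ h_v(y')\le h_v(y)\}>\kappa. \tag{6}$$

The sets $Y_v$ depend on neither $\sigma$ nor $x$.

**Step 2: Choosing $\sigma$.** For each $v$, list $Y_{v-1}$ in nondecreasing order of $h_v$. A *cut* of $v$ is a nonempty initial segment of this list whose measure is a multiple of $\kappa/2$. Since $q\ge11$, the measure $\kappa/2$ corresponds to a whole number of points. Over all nodes there are at most $2^n\cdot2/\kappa\le2^{12\nu}$ cuts.

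Apply the Splitting Lemma, with $\nu$ blocks of $q$ bits, to the indicator of every cut. By (1) and (4), the expected mass above width $\eta n$, summed over all cuts, is at most

$$2^{12\nu}\cdot2^\nu\cdot2^{-24\nu}<\kappa .$$

Fix a selector $\sigma$ for which this sum is less than $\kappa$. For each node $v$ and narrow term $t$, define

$$\theta_v(t)=\max_{u\in t}\ \min\{h_v(y'):\ y'\in Y_{v-1},\ y'_\sigma=u\}.$$

By Step 1, each minimum is over a nonempty set.

*Claim A. For every $y\in Y_v$, there is a narrow term $t$ containing $y_\sigma$ with $\theta_v(t)\le h_v(y)$.*

The set $\{y'\in Y_{v-1}:h_v(y')\le h_v(y)\}$ is an initial segment of the list. It contains a cut $Z$ that misses less than $\kappa/2$ of its measure. By (6),

$$(1_Z)^\sigma(y_\sigma)>2^\nu\kappa/2\ge\kappa.$$

In the splitting of $(1_Z)^\sigma$, the terms that are not narrow contribute less than $\kappa$. So some narrow term $t$ containing $y_\sigma$ has a positive coefficient. This term lies in the support of $(1_Z)^\sigma$. Hence every $u\in t$ equals $y'_\sigma$ for some $y'\in Z$, and every such $y'$ has $h_v(y')\le h_v(y)$. This proves Claim A.

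**Step 3: Partitioning the narrow terms.** Let $v$ have children $v_1,v_2$, let $t$ be narrow, and let $u\in t$. By the definition of $\theta_v$, there is $y\in Y_{v-1}$ with $y_\sigma=u$ and $h_v(y)\le\theta_v(t)$.

This $y$ belongs to both $Y_{v_1}$ and $Y_{v_2}$. Claim A gives narrow terms $t_1,t_2$ containing $u$, with $\theta_{v_i}(t_i)\le h_{v_i}(y)$ for $i=1,2$. Since $\varphi_v$ is nondecreasing,

$$\varphi_v\big(\theta_{v_1}(t_1),\theta_{v_2}(t_2)\big)\le h_v(y)\le\theta_v(t). \tag{7}$$

Label each $u\in t$ with one such pair $(t_1,t_2)$. The labels partition $t$ into *cells*, and the cell labeled $(t_1,t_2)$ lies in $t_1\cap t_2$. Over all $v$ and $t$ there are at most $2^{4n}$ cells. None of them depends on $x$.

**Step 4: Choosing $x$.** Apply the Splitting Lemma, now with $n$ blocks of $p$ bits, to the indicator of every cell. By (1) and (4), the expected mass above width $\delta n$, summed over all cells, is at most

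$$2^{4n}\cdot2^n\cdot2^{-7n}=2^{-2n}.$$

Fix a selector $x$ for which this sum is at most $2^{-2n}$. This determines $a$.

For a narrow term $t$, let $t^x=\{u_x:u\in t\}$. This is the term of $\{\pm1\}^n$ that keeps the conditions of $t$ on the selected coordinates. Call $t$ *consistent* if $\tilde{\mathbb E}[1_{t^x}]>0$.

*Claim B. If $v$ is not an input node and $t$ is consistent, then some cell of the partition for $(v,t)$ is labeled by two consistent terms.*

We have $(1_t)^x=2^{-(|t|-|t^x|)}1_{t^x}$, and consistency gives $\tilde{\mathbb E}[1_{t^x}]\ge2^{-|t^x|}$. Summing over the cells $C$ of the partition, we get

$$\sum_C\tilde{\mathbb E}\big[(1_C)^x\big]=\tilde{\mathbb E}\big[(1_t)^x\big]\ge2^{-|t|}\ge2^{-n}. \tag{8}$$

Suppose a cell $C$ lies in a narrow term $t_1$ that is not consistent, so that $\tilde{\mathbb E}[1_{t_1^x}]=0$. Every term with a positive coefficient in the splitting of $(1_C)^x$ lies in $t_1^x$. By Lemma 4(a), those of width at most $\delta n$ have functional value zero. By Lemma 4(b), $\tilde{\mathbb E}[(1_C)^x]$ is then at most the mass above width $\delta n$.

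If every cell were of this kind, the sum in (8) would be at most $2^{-2n}$. This contradiction proves Claim B.

**Step 5: Induction over the nodes.** We show that

$$\Phi_v(A_a)\le\theta_v(t)\qquad\text{for every node }v\text{ and every consistent narrow term }t. \tag{9}$$

First let $v$ be an input node for the state $(g,\xi)$. If this state is not in $A_a$, the left side is $0$, and the right side is $0$ or $1$.

Otherwise $\xi=a|_{I_g}$. The variables fixed by $t^x$, together with $I_g$, number at most $\eta n+rk\le\delta n$. By Lemma 4(a) and consistency, some $z\in t^x$ satisfies all equations of group $g$. Choose $u\in t$ with $u_x=z$. Every $y$ with $y_\sigma=u$ has $y_a=z$, and hence $(g,\xi)\in B_y$. Thus $\theta_v(t)=1$, and (9) holds.

Now let $v$ have children $v_1,v_2$. Claim B gives a label $(t_1,t_2)$ with both terms consistent. The induction hypothesis, monotonicity and (7) give

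$$\Phi_v(A_a)=\varphi_v\big(\Phi_{v_1}(A_a),\Phi_{v_2}(A_a)\big)\le\varphi_v\big(\theta_{v_1}(t_1),\theta_{v_2}(t_2)\big)\le\theta_v(t).$$

This proves (9).

Finally, the whole cube is a consistent term of width zero. Apply (9) to it at the output node. The right side is a value of $h_v$, so it equals $\Phi(B_y)$ for some $y$. □

**Theorem 2 (The Vacuity Theorem)** *For every $\varepsilon\in(0,1)$ there are constants $c>0$ and $m$ with the following property. For infinitely many $N$, one can construct in polynomial time an initial distribution on $N$ states and an abstract plan of at most $N$ unconditional actions, each with $m$ branches. If a scheme of size at most $2^{cN}$ is correct for the projected world, then it outputs at least $1$ on some event whose probability is at most $\varepsilon$ under every instantiation.*

*Proof:* Use the plan of Section 3.2 and put $c=m^{-rk}$, so that $cN\le n$. Correctness gives $\Phi(A_a)\ge P_a(A_a)=1$ for every $a$. By Theorem 1, $\Phi(B_y)\ge1$ for some $y$. Now apply (5). □

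**Corollary 1** *For the same plan, every correct affine-network with at most $2^{cN/4}$ branches outputs at least $1-2^{-cN/4}$ on some event whose probability is at most $\varepsilon$ under every instantiation.*

*Proof:* Apply Lemma 1 with $\beta=2^{-cN/4}$. For large $N$, it gives a correct scheme of size at most $2^{cN}$, to which Theorem 2 applies. □

With Example 2, this fixes the worst-case size at $2^{\Theta(N)}$ for every constant additive error in $(0,1)$. Any projection rule that outputs a subsuming affine-tree is subject to this bound, however the tree is found.

The events $B_y$ also arise when the goal is fixed and the rest of the plan is still open. Add to each state one sign for each equation of its group, initially $+1$. For each $(i,j)$, offer an optional action that, in states with a register $\xi_i=j$, flips the signs of the equations containing variable $i$. The goal is that these signs equal the $b_l$. The continuation that takes exactly the actions with $y_{i,j}=-1$ reaches the goal exactly from $B_y$. So the theorem applies to any correct scheme for the first $n$ steps that is reused across continuations.

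## 5 Worlds Described by Linear Constraints

A planner might instead describe a subsuming world by linear constraints, possibly with auxiliary variables, and obtain its bounds by linear programming. One application of the Splitting Lemma shows that this fails on the same plan.

**Theorem 3 (The Linear Constraint Theorem)** *Let $w$ be the projected world of Section 3.2. Suppose a world $w'\supseteq w$ is the projection of a polyhedron defined by at most $2^n$ linear inequalities and any number of linear equations. Then $P(B_y)\ge1-2^{-n}$ for some $P\in w'$ and some $y$.*

*Proof:* Let $\beta$ be the maximum of $P(B_y)$ over all $P\in w'$ and all $y$. As in Yannakakis [10], Farkas' lemma expresses each valid inequality $P(B_y)\le\beta$ as a nonnegative combination of the defining inequalities and the inequality $0\le1$, modulo the equations. Evaluating the slacks at a point above $P_a$ gives

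$$\beta-P_a(B_y)=\sum_{i=0}^{2^n}\alpha_i(a)F_i(y),\qquad\alpha_i,F_i\ge0 .$$

Discard the indices with $F_i\equiv0$, and rescale so that each $F_i$ has maximum $1$. The left side is at most $1$, so $\alpha_i\le1$.

Averaging over the $y$ with $y_a=z$ gives

$$\beta-\mathrm{val}(z)=\sum_i\alpha_i(a)F_i^a(z).$$

By (1) and (4), there is an $a$ for which the splittings of all the $F_i^a$ have total mass above width $\delta n$ at most $(2^n+1)2^n2^{-7n}\le2^{-n}$. Apply $\tilde{\mathbb E}$ to the identity for this $a$. By Lemma 4, the left side becomes $\beta-1$, and the right side is at least $-2^{-n}$. □

## 6 Monotone Circuits

A scheme with Boolean inputs and output is a *monotone real circuit*. Circuits of binary AND and OR gates are a special case.

Take the sets $T_l$ and the constant $m$ of Section 3 for $\varepsilon=1/2$. Introduce one input bit for each triple $(l,\xi,s)$, where $l\in[rn]$, $\xi\in[m]^{T_l}$ and $s\in\{\pm1\}$. This bit switches on the equation

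$$\prod_{i\in T_l}y_{i,\xi_i}=s .$$

Let $\mathrm{UNSAT}_n$ be $1$ exactly when the equations that are switched on have no common solution $y\in\{\pm1\}^{n\times m}$. This function is monotone, and it is computable in polynomial time by Gaussian elimination. It has at most $2rm^kn=O(n)$ inputs. Its definition does not involve the signs $b_l$.

**Theorem 4 (The Monotone Circuit Theorem)** *For all large powers of two $n$, every monotone real circuit computing $\mathrm{UNSAT}_n$ has size at least $2^n-O(n)$. This is $2^{\Omega(N)}$, where $N$ now denotes the number of inputs.*

*Proof:* Given such a circuit, we build a scheme $\Phi$ on $\Omega$. Replace the input $(l,\xi,-b_l)$ by the constant $0$. Replace the input $(l,\xi,b_l)$ by the maximum of $f(g,\xi')$ over the states in which $g$ is the group of equation $l$ and $\xi'$ extends $\xi$. This adds $O(n)$ nodes.

On $A_a$, the equations switched on form a copy of the parity system in the variables $y_{i,a_i}$. By (3) they have no solution, so $\Phi(A_a)=1$. On $B_y$, every equation switched on is satisfied by $y$, so $\Phi(B_y)=0$. By Theorem 1, $\Phi$ has more than $2^n$ nodes. □

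Padding with unused inputs extends the bound to all large input lengths. Every monotone function of $N$ bits has a monotone circuit of size $2^{O(N)}$, so the exponent is optimal up to a constant factor.

## 7 Related Work and Future Research

The geometry of affine-trees was developed further by Ha, Doan, Vu and Haddawy [11]. Without minimum nodes, affine-networks are close to tropical circuits with scalar multiplication. For these, Hertrich and Stargalla [12] prove exponential lower bounds for exact computation and ask about approximation. Jukna and Seiwert [13] prove approximation lower bounds for tropical circuits without scalar multiplication. Theorem 2 allows arbitrary nondecreasing operations, and its exponent is linear in the number of inputs.

Superpolynomial lower bounds for monotone circuits begin with Razborov [14]. For explicit functions of $N$ bits, Cavalar, Kumar and Rossman [15] reached $2^{N^{1/2-o(1)}}$, and Sheshadri [16] obtained $2^{\Omega(\sqrt N)}$ for a function in uniform $\mathrm{NC}^2$. Pitassi and Robere [17] proved strongly exponential bounds for monotone formulas, in which intermediate results cannot be shared.

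Replacing each variable by a selected bit of a block goes back to Raz and McKenzie [18]. Garg, Göös, Kamath and Sokolov [19] made this method work for monotone circuits, including real ones. The removal of exceptional inputs from the leaves upward in Step 1 follows their approach. Göös, Kamath, Robere and Sokolov [20] applied it to parity systems. These arguments need blocks of size polynomial in $n$, which Lovett et al. [21] reduced to nearly linear. Beame and Koroth [22] showed that a natural route to very small blocks fails. Our blocks have constant size, which is why $N=O(n)$.

Approximating marginals by nonnegative combinations of narrow terms is the method of Chan, Lee, Raghavendra and Steurer [23] and of Kothari, Meka and Raghavendra [24]. The proof of Theorem 3 follows their outline. The latter work uses blocks of polynomial size and obtains bounds of the form $2^{N^{\Omega(1)}}$. For exact descriptions of an explicit polytope in dimension $N$, Göös, Jain and Watson [25] obtain $2^{\Omega(N/\log N)}$. The ingredients that are new here, to our knowledge, are the Splitting Lemma for blocks of constant size and its two-stage combination with the compression theorem of [6].

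Our results concern the worst case, and the constant $c$ is very small. They place no limit on planners that use non-monotone operations, or that build a new scheme for each utility function. Schemes with feedback are covered only through their finite unrollings. Natural next problems are to find the true dependence of $c$ on $\varepsilon$, to treat fixed points of cyclic schemes, and to identify classes of plans for which small schemes are precise.
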